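# TOTALLY UNIMODULAR PROGRAMS UNDER OBJECTIVE UNCERTAINTY: A POLYLOGARITHMIC GUARANTEE FOR THE SEMIDEFINITE RELAXATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Natarajan, Teo and Zheng expressed the tight mean-covariance bound on the expected optimal value of a 0-1 linear program as a completely positive program. They computed with its simplest semidefinite relaxation and left its accuracy open. We prove a guarantee for this relaxation whenever the constraint matrix is totally unimodular and the objective coefficients have unrestricted support. For $n$ uncorrelated coefficients with arbitrary means and variances, the relaxed bound is at most the tight bound with every standard deviation multiplied by $O(\log^{29} n)$. Correlation costs a further factor $\sqrt\kappa$, where $\kappa$ is the condition number of the correlation matrix. The result covers project networks, assignment and unit-capacity network flows. We also show that the gap can be polynomial in $n$ if $\kappa$ is unrestricted, or if total unimodularity is weakened to integrality of the linear relaxation.

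**KEYWORDS.** 0-1 linear program; Moments; Doubly nonnegative relaxation; Total unimodularity

## 1. Introduction

A 0-1 linear program can be easy to solve for each objective vector and still be hard to analyze when that vector is random. Consider

$$Z(\tilde c)=\max\{\tilde c^Tx:\ Ax=b,\ x\in\{0,1\}^n\},\tag{1.1}$$

where only the mean $\mu$ and the covariance matrix $\Gamma$ of $\tilde c$ are known. Let $Z_P(\mu,\Gamma)$ be the supremum of $\mathbf E[Z(\tilde c)]$ over all distributions on $\mathbb R^n$ with these moments.

Natarajan, Teo and Zheng [14] gave exact completely positive formulations of this bound and of its version with nonnegative support. In computation they replaced the cone by semidefinite and nonnegativity constraints. This gives a tractable bound $Z_D(\mu,\Gamma)\ge Z_P(\mu,\Gamma)$. Their relaxation performed well in experiments, but they cautioned that its gap might be large on other instances. The usefulness of the model therefore depends on knowing when the computed bound is close to the exact one.

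We answer this for totally unimodular $A$. Suppose that $D^2\preceq\Gamma\preceq\kappa D^2$ for some diagonal matrix $D$. Theorem 3.6 states that

$$Z_P(\mu,\Gamma)\ \le\ Z_D(\mu,\Gamma)\ \le\ Z_P(\mu,\kappa\beta^2\Gamma),\qquad \beta=O(\log^{29}n).$$

The means and variances are arbitrary, and variances may be zero. The theorem also bounds the relative error in $Z_P-Z(\mu)$, the part of the bound that is due to uncertainty. Theorem 5.1 gives polynomial gaps for ill-conditioned covariance matrices, and for integral formulations that are not totally unimodular.

The proof rests on an alternative. Either many variables satisfy short, approximately valid integer relations, or the feasible polytope admits a Gaussian perturbation that moves them in many independent directions. The relaxation must respect the relations. The perturbation can be converted into a distribution of 0-1 solutions whose covariance is spread over many directions.

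**Structure of the paper.**

§2 discusses earlier work and states the tools we use. §3 proves the guarantee, and §4 extends it. §5 gives applications and the two gap constructions. §6 lists what remains open. Appendix I proves a localization estimate for regular matroids.

**Notations and Definitions.**

Random terms carry a tilde. We put $\ell=\lceil\log_2 2n\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a vector or matrix, $|\cdot|$ is the entrywise absolute value and $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm is $\|\cdot\|_F$. The principal submatrix of $M$ on an index set $S$ is $M_S$, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

For $M\succeq0$ let $F(M)=\operatorname{tr}M^{1/2}$. If $M=NN^T$, this is the nuclear norm of $N$. We use four standard facts.

- **(F1)** $F$ is monotone and subadditive, and $F(NN^T)=F(N^TN)$. In particular, $F(\Gamma^{1/2}M\Gamma^{1/2})$ is monotone in $\Gamma$.
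- **(F2)** $F(M)\le\sum_iF(M_{S_i})$ if the sets $S_i$ partition the indices.
- **(F3)** $F(\sum_iM^i)\ge\sum_iF(M^i_{S_i})$ if the $S_i$ are disjoint. Indeed, keeping only the diagonal blocks of $[N^1\ N^2\ \cdots]$ cannot increase its nuclear norm.
- **(F4)** $\operatorname{tr}M\le F(M)^2\le\operatorname{rank}(M)\operatorname{tr}M$, and $\sum_{i\ge d}\lambda_i(M)\le F(M)^2/d$.

## 2. Literature Review

### 2.1. Related Moment Models.

**Marginal and partial moments.** With marginal moments alone, the tight bound is tractable whenever the deterministic 0-1 problem is [3]. Padmanabhan, Natarajan and Murthy [19] obtained exact polynomial-size formulations for scheduling, project networks and assignment when suitable diagonal blocks of $\Gamma$ are specified. These models maximize over the unspecified correlations. They cannot use the information that those correlations are small.

**Cross moments.** With the full covariance matrix, the problem is NP-hard even for linear programs [2]. The formulation in [14] builds on Burer's representation of quadratic programs [4]. Natarajan and Teo [13] reduced it to a semidefinite program over the convex hull of the points $(x,xx^T)$. Related formulations treat appointment scheduling [12], Wasserstein ambiguity [24] and maxima of random quadratics [23].

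For convex quadratic maximization over an unconstrained cube, Nesterov [15] gives a constant-factor semidefinite guarantee. We know of no earlier polylogarithmic guarantee for the cross moment bound under general totally unimodular constraints.

### 2.2. Total Unimodularity and Electrical Flows.

Let $A$ be totally unimodular. For integer $b$, the polyhedron $\{x\ge0:Ax=b\}$ is integral. Moreover, every vector in the row space of $A$ has a *conformal decomposition* [20]. This means that it is a nonnegative combination of $\{0,\pm1\}$-vectors in the row space whose nonzero entries agree with it in sign.

Call a subspace $W\subseteq\mathbb R^E$ *regular* if its coordinate functionals form a regular matroid. The kernel of a totally unimodular matrix is regular. Regularity is preserved when coordinates are repeated or multiplied by scalars, including zero.

**Proposition 2.1.** *The orthogonal projector $\Pi$ onto a regular subspace of $\mathbb R^E$ satisfies $\||\Pi|\|\lesssim\log^3(2|E|)$.*

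Schild, Rao and Srivastava [21] proved this for weighted graphs, with $\log^2$ in place of $\log^3$. Appendix I derives the general case from their theorem and Seymour's decomposition. Goranci et al. [9] used the graph estimate to turn energy bounds into congestion bounds, and it plays a similar role here.

Fix a positive integer $\alpha\lesssim\ell^3$ that bounds both $\||\Pi|\|$ and $\||I-\Pi|\|$ whenever $|E|\le2n$. Put $g=8\alpha$.

## 3. The Semidefinite Relaxation For Totally Unimodular Programs

### 3.1. Problem Notations and Assumptions.

Let $\mathcal P=\{x\ge0:Ax=b\}$, $\mathcal X=\mathcal P\cap\{0,1\}^n$ and $L=\ker A$.

**Assumptions.**

**(A1)** $A$ is totally unimodular and $b$ is integer.

**(A2)** $\mathcal P$ is nonempty and contained in $[0,1]^n$.

**(A3)** The support of $\tilde c$ is unrestricted, and $D^2\preceq\Gamma\preceq\kappa D^2$ for some diagonal $D\ge0$ and some $\kappa\ge1$.

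Assumptions (A1) and (A2) give $\mathcal P=\operatorname{conv}\mathcal X$. Assumption (A2) is also made in [14], and can be enforced with slack variables. In (A3), one may take $\kappa$ to be the condition number of the correlation matrix of the nonconstant coefficients.

### 3.2. Formulation.

Let $a_i^T$ be the rows of $A$. The relaxation proposed in [14, §4.1] is

$$
\text{(D)}\qquad
\begin{aligned}
Z_D(\mu,\Gamma)=\max\quad&\operatorname{tr}Y\\
\text{s.t.}\quad&Ap=b,\quad a_i^TXa_i=b_i^2\ \ \forall i,\quad X_{jj}=p_j\ \ \forall j,\quad X\ge0,\\
&\begin{pmatrix}1&\mu^T&p^T\\ \mu&\Gamma+\mu\mu^T&Y^T\\ p&Y&X\end{pmatrix}\succeq0 .
\end{aligned}
$$

For a distribution $\nu$ on $\mathcal X$, let $C^\nu$ be its covariance matrix.

**Proposition 3.1.** *Assume (A2) and $\mathcal X\neq\emptyset$. Both $Z_P$ and $Z_D$ are maxima of*

$$\mu^Tp+F(\Gamma^{1/2}C\Gamma^{1/2}).\tag{3.1}$$

*For $Z_P$, the pair $(p,C)$ ranges over the means and covariances of distributions on $\mathcal X$. For $Z_D$, it ranges over the pairs with $C=X-pp^T\succeq0$ that satisfy the linear constraints of (D). Every such pair has $p\in\mathcal P$ and*

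$$C\succeq0,\qquad AC=0,\qquad |C_{ij}|\le u_i:=\min(p_i,1-p_i).\tag{3.2}$$

The formula for $Z_P$ restates the result of [13].

*Proof.* Put $K=Y-p\mu^T$. The semidefinite constraint is equivalent to $\begin{pmatrix}\Gamma&K^T\\K&C\end{pmatrix}\succeq0$. Under this constraint, the maximum of $\operatorname{tr}K$ is $F(\Gamma^{1/2}C\Gamma^{1/2})$ [17]. This gives the formula for $Z_D$. Applied to the joint moments of $\tilde c$ and an optimal solution, it also gives the upper bound on $Z_P$.

Conversely, let $\tilde x\sim\nu$, let $C=C^\nu$, and take an optimal $K$. Set $\tilde c=\mu+K^TC^+(\tilde x-p)+\tilde w$, where $\tilde w$ is independent and centered with covariance $\Gamma-K^TC^+K$. Then $\tilde c$ has the required moments, and $\mathbf E[\tilde c^T\tilde x]$ equals (3.1).

For (3.2), the equations $a_i^TCa_i=0$ give $AC=0$. If $p_j\in\{0,1\}$, column $j$ of $C$ vanishes. Otherwise, let $X_j$ be column $j$ of $X$. Then $x'=X_j/p_j$ lies in $\mathcal P$, so $X_{ij}\le p_j$. This inequality holds for all $i,j$, so by symmetry $x''=(p-X_j)/(1-p_j)$ also lies in $\mathcal P$. Column $j$ of $C$ equals $p_j(1-p_j)(x'-x'')$. Hence $|C_{ij}|\le u_j$, and $C$ is symmetric. $\square$

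For the rest of §3, assume (A1) and (A2) and fix $p\in\mathcal P$. Fix and delete the variables with $u_j=0$, so that $u>0$. Let $x^0$ be a nearest 0-1 vector to $p$, which need not be feasible. Every distribution on $\mathcal X$ with mean $p$ has $\mathbf E|\tilde x-x^0|=u$.

For an index set $S$ define

$$\Phi(S)=\max\{F(C^\nu_S):\ \nu\text{ is a distribution on }\mathcal X\text{ with mean }p\}.$$

For disjoint sets $S_i\subseteq S$,

$$\Phi(S)^2\ge\tfrac12\sum_{j\in S}u_j,\qquad \Phi(S)^2\ge\sum_i\Phi(S_i)^2.\tag{3.3}$$

The first inequality follows from (F4). For the second, mix optimal distributions with weights proportional to $\Phi(S_i)^2$ and apply (F3).

### 3.3. Short Relations and Gaussian Fields.

A *relation of cost at most $\rho$* is a nonzero vector $z\in\{0,\pm1\}^n$ with $\|z\|_1\le g$ for which some $v\in\mathbb Z^n$ satisfies

$$z-v\in L^\perp,\qquad u^T|v|\le\rho .$$

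A set $S$ is *$(k,\rho)$-rigid* if each of its subsets with more than $k$ elements contains the support of such a relation. Thus, in any $R\subseteq S$, a maximal family of disjointly supported relations of cost at most $\rho$ covers all but at most $k$ elements.

A *$(k,r)$-field on $S\neq\emptyset$*, where $k,r>0$, is a centered Gaussian vector with values in $L$ whose covariance $G$ satisfies

$$G_{jj}\le u_j^2\ \ \forall j,\qquad r^2\le G_{jj}\le2r^2\ \ \forall j\in S,\qquad\|G_S\|\le r^2|S|/k .$$

These conditions imply $k\le|S|$. By (3.3), they also imply $\Phi(S)^2\ge|S|r/2$.

The next result is an approximate counterpart of the fact that regular matroids of proportionally large corank have short circuits [11].

**Proposition 3.2.** *Let $S\ne\emptyset$, $k\ge1$ and $r>0$. At least one of the following holds.*

*(i) Some subset of $S$ of size at least $|S|/2$ is $(4k,\,48\alpha^2\ell r)$-rigid.*

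*(ii) Some nonempty subset of $S$ carries a $(k/(4\ell),\,r')$-field with $r'\ge r/2$.*

*Proof.* **Step 1: Applying semidefinite duality.**

Put $m=|S|$ and $\theta=k/(mr^2)$. Maximize $\theta\operatorname{tr}G_S$ over $G\succeq0$ with range in $L$, subject to $G_{jj}\le u_j^2$ for all $j$ and $\theta G_S\preceq I$.

Suppose the value is at least $k$. Then $\operatorname{tr}G_S\ge mr^2$, and the diagonal entries in $[r^2/2,\,mr^2]$ sum to at least $mr^2/2$. They lie in at most $\ell$ dyadic intervals. For one interval $[r'^2,2r'^2]$, the corresponding index set $S'$ satisfies $2r'^2|S'|\ge mr^2/(2\ell)$. Hence $\|G_{S'}\|\le mr^2/k\le4\ell r'^2|S'|/k$, which gives (ii).

Suppose the value is less than $k$. The dual is strictly feasible, so there are $w>0$ and $\Lambda\succeq0$ with

$$\sum_jw_ju_j^2+\operatorname{tr}\Lambda\le k,\qquad \theta\|f_S\|^2\le\|\Omega f\|^2+\theta f_S^T\Lambda f_S\quad\forall f\in L,$$

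where $\Omega=\operatorname{diag}(\sqrt{w_j})$. Define a matrix $B$ by $B\Omega f=\sqrt{\theta/2}\,f_S$ for $f\in L$, and $B=0$ on $(\Omega L)^\perp$. At most $2k$ eigenvalues of $\Lambda$ exceed $1/2$. Therefore at most $2k$ singular values of $B$ exceed $1$.

**Step 2: Obtaining an entrywise bound.**

For real $t$, the subspace $\{(tB\eta,\eta):\eta\in\Omega L\}$ is regular. Its projector has the off-diagonal block $B(t)=tB(I+t^2B^TB)^{-1}$. Thus $\||B(t)|\|\le\alpha$.

Bernstein's inequality gives $|q'(0)|\le2\ell\max_{|t|\le1/2}|q(t)|$ for polynomials $q$ of degree at most $\ell$. By the Hahn–Banach theorem, some signed measure $\omega$ on $[-\frac12,\frac12]$ of total variation at most $2\ell$ satisfies $\int q\,d\omega=q'(0)$ for all such $q$. Put $B_1=\int B(t)\,d\omega$. Then $\||B_1|\|\le2\ell\alpha$.

The matrix $B_1$ arises from $B$ by replacing each singular value $s$ with $\int ts/(1+t^2s^2)\,d\omega$. For $s\le1$, the integrand is within $2^{-\ell}$ of its Taylor polynomial of degree $\ell$. The integral is then within $\ell/n$ of $s$. Consequently

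$$B=B_0+B_1+B_2,\qquad\operatorname{rank}B_0\le2k,\qquad\||B_2|\|\le\|B_2\|_F\le\ell .$$

Put $H_0=\sqrt{2/\theta}\,B_0\Omega$ and $H=\sqrt{2/\theta}\,(B_1+B_2)\Omega$. Since $\|\Omega u\|^2\le k$,

$$f_S=H_0f+Hf\quad\forall f\in L,\qquad\big\||H|u\big\|\le3\ell\alpha r\sqrt{2m}.$$

Let $\rho_0=6\ell\alpha r$ and $S'=\{e\in S:(|H|u)_e\le\rho_0\}$. Then $|S'|\ge m/2$.

**Step 3: Extracting a relation.**

Let $R\subseteq S'$ with $|R|>4k$. Set $w'_j=\rho_0\sum_{e\in R}|H_{ej}|/u_j$ and $\Omega'=\operatorname{diag}(\sqrt{w'_j})$. The Cauchy–Schwarz inequality and the definition of $S'$ give

$$\|(Hf)_R\|\le\|\Omega'f\|,\qquad\|\Omega'u\|\le\rho_0\sqrt{|R|}.$$

Let $W=\{(f_R,\Omega'f):f\in L\}$, and let $Q$ be the projector onto $W^\perp$.

If $z\in\mathbb R^R$ is orthogonal to all the vectors $(H_0f)_R$, then $|z^Tf_R|\le\|z\|\|\Omega'f\|$ on $L$. Hence $(z,\eta)\in W^\perp$ for some $\eta$ with $\|\eta\|\le\|z\|$. It follows that $\|Q(z,0)\|^2\ge\|z\|^2/2$. These vectors $z$ form a space of dimension at least $|R|/2$, so

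$$\sum_{e\in R}Q_{ee}\ge|R|/4 .$$

Write the rows of $Q$ indexed by $R$ as $(z^e,\eta^e)$. Put $v^e=-\Omega'\eta^e$, and extend $z^e$ by zeros. Then $z^e-v^e\in L^\perp$. From $\||Q|\|\le\alpha$ we get

$$\sum_{e\in R}\big(\|z^e\|_1+u^T|v^e|/\rho_0\big)\le2\alpha|R|\le g\sum_{e\in R}z^e_e .$$

So some $e$ with $z^e_e>0$ satisfies $\|z^e\|_1+u^T|v^e|/\rho_0\le gz^e_e$.

The pairs $(z,v)\in\mathbb R^R\times\mathbb R^n$ with $z-v\in L^\perp$ form the row space of a totally unimodular matrix, obtained from $A$ by appending unit rows and unit columns. Decompose $(z^e,v^e)$ conformally. The quantity $\|z\|_1+u^T|v|/\rho_0$ is additive over the decomposition, and the terms with $z_e=1$ have total coefficient $z^e_e$. One of these terms therefore has $\|z\|_1+u^T|v|/\rho_0\le g$. It is a relation in $R$ of cost at most $g\rho_0=48\alpha^2\ell r$. This gives (i). $\square$

### 3.4. From Fields to Feasible Solutions.

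A perturbation of amplitude $r$ directly supplies variance of order $r^2$. We need variance of order $r$ in many directions. On a rigid set, integrality provides this improvement.

**Proposition 3.3.** *Suppose that $S$ carries a $(k,r)$-field and is $(k_0,\rho)$-rigid, where $1\le k_0\le k/(160g)$ and $\rho>0$. Then*

$$k|S|r\lesssim g^5\ell^3(\rho/r)^2\,\Phi(S)^2 .$$

*Proof.* Let $m=|S|$, let $\tilde f$ be the field, and put $\tilde\xi=\tilde f_S/r$. The covariance $\Xi$ of $\tilde\xi$ has diagonal entries in $[1,2]$ and norm at most $m/k$.

**Step 1: Sampling relations.**

Let $R$ be a uniform subset of $S$ of size $N=\lceil4k_0\rceil\le k/(32g)$. In $R$, fix a maximal family of disjointly supported relations of cost at most $\rho$. Choose $e\in R$ uniformly. Let $z$ be the relation containing $e$, signed so that $z_e=1$. If there is none, put $z=0$. This happens with probability at most $1/4$.

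Let $\pi$ be the law of $i=(e,z)$. It has at most $n(2n+1)^g$ atoms, and $e$ is uniform on $S$. Since the supports are disjoint and have size at most $g$,

$$\int(z^Ta)^2\,d\pi\le\frac{g^2}{N}\,\mathbf E\sum_{j\in R}a_j^2=\frac{g^2}{m}\|a\|^2\qquad\forall a\in\mathbb R^S.\tag{3.4}$$

Since $(\Xi^2)_{ee}\le2m/k$, the sum $\sum_{j\in R\setminus\{e\}}\Xi_{ej}^2$ has mean at most $2N/k\le1/(16g)$. It is therefore at most $1/(4g)$ with probability at least $3/4$. By the Cauchy–Schwarz inequality, the set

$$I_1=\{(e,z):(\Xi z)_e\ge1/2\}$$

has $\pi(I_1)\ge1/2$.

For a relation $z$ with associated vector $v$, the function $z^Tx-v^T(x-x^0)$ is an integer constant on $\mathcal X$. Let $b_z$ be the point nearest to this constant in the interval $\{z^Tx:x\in[0,1]^n\}$, and let $b_0=0$. Define $y_i(x)=z^Tx-b_z$. For $z\neq0$, this function is integer valued on $\mathcal X$ and satisfies $|y_i(x)|\le\min(g,\,|v|^T|x-x^0|)$.

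We regard $y(x)$ as an element of $L^2(\pi)$. Every distribution with mean $p$ then satisfies

$$\mathbf E\|y(\tilde x)\|_\pi^2\le g\rho.\tag{3.5}$$

**Step 2: Constructing the distribution.**

Let $\lambda$ be a sufficiently large absolute multiple of $\sqrt\ell$. Let $\mathcal E$ be the event that $|\tilde f_j|\le\lambda\sqrt{G_{jj}}$ for all $j$. Then $\mathbf P(\mathcal E^c)\le\frac12(16n)^{-2}$.

The point $p+1_{\mathcal E}\tilde f/\lambda$ lies in $\mathcal P$. Given $\tilde f$, draw $\tilde x\in\mathcal X$ with this conditional mean. By symmetry, $\mathbf E\tilde x=p$. Put $\tilde y=y(\tilde x)$.

Fix an integer $d\ge1$. By (F4), the vector $\tilde x_S-p_S$ has mean squared distance at most $\Phi(S)^2/d$ from some subspace of dimension at most $d-1$. Map that subspace into $L^2(\pi)$ by $a\mapsto(z^Ta)_{(e,z)}$, and adjoin $\mathbf E\tilde y$. By (3.4), the resulting space $V$ satisfies

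$$\dim V\le d,\qquad\mathbf E\operatorname{dist}(\tilde y,V)^2\le\frac{g^2\Phi(S)^2}{md}.\tag{3.6}$$

**Step 3: Encoding integer vectors near $V$.**

For each atom $i$, let $K_i\in V$ represent evaluation at $i$, so that $\langle K_i,a\rangle_\pi=a_i$ for $a\in V$. Then $\int\|K_i\|_\pi^2\,d\pi=\dim V$. Hence the set

$$I=\{i\in I_1:\|K_i\|_\pi^2\le4d\}$$

has $\pi(I)\ge1/4$.

Let $y$ be any integer vector, and let $a$ be its projection onto $V$. We apply the perceptron argument [16]. Start from $h=0$. While some $i\in I$ has $|a_i-h_i|>1/4$, add $\operatorname{sign}(a_i-h_i)K_i/(16d)$ to $h$. Each step decreases $\|a-h\|_\pi^2$ by at least $1/(64d)$. The process therefore stops after $T\le64d\|y\|_\pi^2$ steps.

Let $\hat y$ be the nearest-integer rounding of $h$ on $I$, and zero elsewhere. If $i\in I$ and $\hat y_i\ne y_i$, then $|y_i-h_i|\ge1/2$. This gives $|y_i-\hat y_i|\le2|y_i-h_i|\le4|y_i-a_i|$. Since $y_i-\hat y_i$ is an integer,

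$$|y_i-\hat y_i|\le|y_i-\hat y_i|^2\le16|y_i-a_i|^2\quad\forall i\in I,\qquad\|\hat y\|_\pi\le5\|y\|_\pi.\tag{3.7}$$

At most $(2|I|)^T=\exp(O(Tg\ell))$ vectors $\hat y$ can arise from $T$ steps, and $T=0$ gives $\hat y=0$. For a fixed $\hat y$, the variable $\int\tilde\xi_e\hat y_i\,d\pi$ is a centered Gaussian. Its variance is at most $\|\hat y\|_\pi^2/k$, because $e$ is uniform and $\|\Xi\|\le m/k$.

A union bound over all $T$ and $\hat y$ now gives an event $\mathcal G\subseteq\mathcal E$ on which

$$\Big|\int\tilde\xi_e\hat y_i\,d\pi\Big|\lesssim\sqrt{Tg\ell/k}\,\|\hat y\|_\pi$$

holds simultaneously for all of them. This event depends only on $\tilde f$, is invariant under $\tilde f\mapsto-\tilde f$, and has $\mathbf P(\mathcal G^c)\le(16n)^{-2}$. By (3.7), on $\mathcal G$ every integer vector $y$ satisfies

$$\int_I\tilde\xi_ey_i\,d\pi\lesssim\sqrt{dg\ell/k}\,\|y\|_\pi^2+\lambda\operatorname{dist}(y,V)^2.\tag{3.8}$$

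**Step 4: Comparing the estimates.**

For $i=(e,z)\in I$, the symmetry of $\mathcal G$ gives

$$\mathbf E[1_{\mathcal G}\tilde\xi_e\tilde y_i]=\frac r\lambda\mathbf E[1_{\mathcal G}\tilde\xi_e\,z^T\tilde\xi]\ge\frac r\lambda\Big(\frac12-4n\sqrt{\mathbf P(\mathcal G^c)}\Big)\ge\frac r{4\lambda}.$$

Here we used $\mathbf E(\tilde\xi_ez^T\tilde\xi)^2\le16n^2$. Combining this with (3.5), (3.6) and (3.8),

$$\frac r\lambda\lesssim g\rho\sqrt{\frac{dg\ell}k}+\frac{\lambda g^2\Phi(S)^2}{md}.$$

Put $d^*=\gamma k(r/\rho)^2/(g^3\ell^2)$ for a sufficiently small absolute constant $\gamma>0$. If $d^*\ge1$, take $d=\lfloor d^*\rfloor$. The first term on the right is then absorbed by the left side, and

$$\Phi(S)^2\gtrsim md^*r/(g^2\ell).$$

If $d^*<1$, the same inequality follows from $\Phi(S)^2\ge mr/2$. Substituting the value of $d^*$ finishes the proof. $\square$

### 3.5. Accuracy.

Proposition 3.3 needs rigidity, while Proposition 3.2 provides rigidity only when fields are absent. We combine them by considering a nearly extremal field.

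**Proposition 3.4.** *For every $S\ne\emptyset$ and $k\ge1$, some subset of $S$ of size at least $|S|/4$ is $(4k,\rho)$-rigid, with*

$$\rho\lesssim\alpha^{13}\ell^9\,\frac{\Phi(S)^2}{k|S|}.$$

*Proof.* Let $\Delta\ge1$ be the least number such that $k|S|r\le\Delta\Phi(S)^2$ for every $(k,r)$-field on every set $S$. The observations following the definition of a field give $\Delta\le2n$.

We first prove the proposition with

$$\rho=768\,\alpha^2\ell^2\Delta\,\frac{\Phi(S)^2}{k|S|}.\tag{3.9}$$

Apply Proposition 3.2 with $r=16\ell\Delta\Phi(S)^2/(k|S|)$. Whenever (ii) holds, remove the set $S_i$ that it provides and repeat on the remainder, with the same $k$ and $r$. The definition of $\Delta$ gives $\Phi(S_i)^2\ge2\Phi(S)^2|S_i|/|S|$. By (3.3), at most half of $S$ is ever removed. The process therefore ends with (i), which proves the claim.

It remains to show that $\Delta\lesssim\alpha^{11}\ell^7$. Suppose $\Delta>1$, and choose a $(k,r)$-field on a set $S$ with $k|S|r\ge\frac12\Delta\Phi(S)^2$. If $k<2560g$, then $\Delta\le4k\lesssim\alpha$.

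Otherwise, apply (3.9) with $k_1=k/(2560g)$ in place of $k$. It gives a $(4k_1,\rho)$-rigid set $S'\subseteq S$ with $|S'|\ge|S|/4$. By the choice of the field, $\rho\lesssim\alpha^3\ell^2r$. The same Gaussian vector is a $(k/4,r)$-field on $S'$. Proposition 3.3 now gives

$$\Delta\Phi(S)^2\lesssim k|S'|r\lesssim\alpha^5\ell^3(\alpha^3\ell^2)^2\,\Phi(S)^2.\qquad\square$$

**Proposition 3.5.** *If $C$ satisfies (3.2), then $F(C_S)\lesssim\alpha^7\ell^{13/2}\Phi(S)$ for every $S$.*

*Proof.* Let $C$ be the Gram matrix of vectors $\phi_j$. For a relation $z$ of cost at most $\rho$, (3.2) gives

$$\Big\|\sum_jz_j\phi_j\Big\|^2=z^TCz=v^TCz\le g\rho.\tag{3.10}$$

Let $k\ge1$ be an integer, and let $S'$ be $(4k,\rho)$-rigid. We claim that at least half of its vectors lie within distance $\sqrt{g\rho}$ of a subspace of dimension at most $8k$. This is clear if $|S'|\le8k$.

Otherwise we use a sampling argument in the style of [5]. Choose a uniform subset $R_0\subseteq S'$ of size $8k-1$, and a uniform $e\in S'\setminus R_0$. By symmetry and rigidity, $e$ belongs to a relation of cost at most $\rho$ within $R_0\cup\{e\}$ with probability at least $1/2$. Some fixed $R_0$ achieves this probability. Its span proves the claim, by (3.10).

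Combine the claim with Proposition 3.4. Every nonempty $S_1\subseteq S$ has at least $|S_1|/8$ vectors whose squared distances from a subspace of dimension at most $8k$ sum to $O(\alpha^{14}\ell^9\Phi(S)^2/k)$. Remove these vectors and repeat. At most $6\ell$ rounds exhaust $S$, so

$$\sum_{i>48\ell k}\lambda_i(C_S)\lesssim\alpha^{14}\ell^{10}\Phi(S)^2/k .$$

For $j\ge96\ell$, the choice $k=\lfloor j/(96\ell)\rfloor$ gives

$$\lambda_j(C_S)\lesssim\alpha^{14}\ell^{11}\Phi(S)^2/j^2 .$$

For smaller $j$, this follows from $\operatorname{tr}C_S\le2\Phi(S)^2$. Take square roots and sum over $j$. $\square$

We can now prove the main result. The remaining task is to allow arbitrary variances, with no dependence on their range.

**Theorem 3.6.** *There is a number $\beta\ge1$, depending only on $n$ and satisfying $\beta\lesssim\alpha^7\ell^8\lesssim\ell^{29}$, such that under Assumptions (A1), (A2) and (A3),*

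$$Z_P(\mu,\Gamma)\le Z_D(\mu,\Gamma)\le Z_P(\mu,\kappa\beta^2\Gamma)$$

*and*

$$Z_D(\mu,\Gamma)-Z(\mu)\le\kappa\beta^2\big(Z_P(\mu,\Gamma)-Z(\mu)\big).$$

*Furthermore, if $\mu\ge0$, then $Z_D(\mu,\Gamma)\le\sqrt\kappa\,\beta\,Z_P(\mu,\Gamma)$.*

*Proof.* Let $(p,C)$ be optimal for (D). Let $\Psi$ be the maximum of $F(DC^\nu D)$ over distributions $\nu$ on $\mathcal X$ with mean $p$. We first show that $F(DCD)\le\beta\Psi$.

**Step 1: Grouping the variables.**

Put $\tau_e=D_{ee}\sqrt{u_e}$ and $\tau=\max_e\tau_e$. By (F4), $\tau\le\sqrt2\,\Psi$. By (F2), the variables with $\tau_e\le\tau/n$ contribute at most $\tau$ to $F(DCD)$. The others fall into at most $\ell$ classes of the form $\tau'\le\tau_e\le2\tau'$.

Fix one class. Split it into nonempty sets $S_j$, with $j\ge1$, according to $2^{-j-1}<u_e\le2^{-j}$. On $S_j$ we have $s_j\le D_{ee}\le3s_j$, where $s_j=\tau'2^{j/2}$. By Proposition 3.5, the class contributes $O(\alpha^7\ell^{13/2}\sum_js_j\Phi(S_j))$. It therefore suffices to prove

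$$\sum_js_j\Phi(S_j)\lesssim\sqrt\ell\,\Psi.\tag{3.11}$$

**Step 2: Superposing the distributions.**

Let $\nu_j$ attain $\Phi(S_j)$. Let $\bar\nu_j$ be its restriction to the points that differ from $x^0$ somewhere on $S_j$ and agree with $x^0$ wherever $u_e<2^{-j}/(16n^3)$. Put

$$M^j=\int(x-x^0)(x-x^0)^T\,d\bar\nu_j .$$

The second condition fails with probability at most $2^{-j}/(16n^2)$. Hence $C^{\nu_j}_{S_j}\preceq M^j_{S_j}+M'$, where $M'\succeq0$ and $\operatorname{tr}M'\le2^{-j}/(16n)$. By (F4) and (3.3), $F(M')\le2^{-j/2}/4\le\Phi(S_j)/2$. Therefore

$$F(M^j_{S_j})\ge\Phi(S_j)/2 .$$

The measure $\bar\nu_j$ has mass at most $\min(1,n2^{-j})$, so $\sum_j\bar\nu_j$ has mass $O(\ell)$. Its mass on $\{x_e\ne x^0_e\}$ is at most

$$\sum_{j:\,2^{-j}\le16n^3u_e}\min(u_e,\,n2^{-j})\lesssim\ell u_e .$$

Divide $\sum_j\bar\nu_j$ by a sufficiently large multiple of $\ell$. The resulting measure $\nu'$ has mass $t\le1/2$. It gives mass at most $u_e$ to $\{x_e\ne x_e^0\}$, and at most $1/2\le1-u_e$ to the complement. Thus $(p-\int x\,d\nu')/(1-t)$ lies in $\mathcal P$. We can therefore complete $\nu'$ to a distribution $\nu$ on $\mathcal X$ with mean $p$.

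The second moment matrix of $\nu$ about $x^0$ is $C^\nu+(p-x^0)(p-x^0)^T$. By (F1) and (F3),

$$\ell^{-1/2}\sum_js_j\Phi(S_j)\lesssim F(DC^\nu D)+\|Du\|\le2\Psi .$$

The last step uses $\|Du\|^2\le\operatorname{tr}(DC^\nu D)$. This proves (3.11).

**Step 3: Comparing the bounds.**

Let $\nu$ attain $\Psi$, and put $\beta'=\sqrt\kappa\beta$. By (A3) and (F1),

$$Z_D(\mu,\Gamma)\le\mu^Tp+\beta'F(\Gamma^{1/2}C^\nu\Gamma^{1/2}).$$

By Proposition 3.1, the right side is at most $Z_P(\mu,\beta'^2\Gamma)$. If $\mu\ge0$, it is also at most $\beta'Z_P(\mu,\Gamma)$.

Finally, mix $\nu$, with weight $\epsilon=\beta'^{-2}$, and a point mass at an optimal solution for $\mu$. The covariance of the mixture dominates $\epsilon C^\nu$. Hence

$$Z_P(\mu,\Gamma)-Z(\mu)\ge\epsilon\big(\mu^Tp-Z(\mu)\big)+\sqrt\epsilon\,F(\Gamma^{1/2}C^\nu\Gamma^{1/2})\ge\epsilon\big(Z_D(\mu,\Gamma)-Z(\mu)\big).\qquad\square$$

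**Remark.** We have not optimized the exponent. The recent optimal localization bound for graphs [10] would lower $\alpha$, and hence $\beta$.

## 4. Extensions

### 4.1. Inequality Constraints.

Consider $\{x\in\{0,1\}^n:Ax\le b\}$ with $A$ totally unimodular and $b$ integer. After redundant rows are removed, each slack is at most $n$. It can be written as a sum of $n$ binary variables. Adding these variables, and a complement for every variable, preserves total unimodularity and enforces (A2). The new coefficients have zero variance, which (A3) allows. Theorem 3.6 applies to this polynomially larger formulation.

### 4.2. Decisions That Affect the Means.

Suppose a decision $\zeta$ has cost $h(\zeta)$ and determines the mean $\mu(\zeta)$, as in project crashing. Let $\zeta^*$ minimize $h(\zeta)+Z_D(\mu(\zeta),\Gamma)$. Under (A1)–(A3), Theorem 3.6 gives

$$h(\zeta^*)+Z_P(\mu(\zeta^*),\Gamma)\le\inf_\zeta\big\{h(\zeta)+Z_P(\mu(\zeta),\kappa\beta^2\Gamma)\big\}.$$

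The true worst-case cost of the computed decision is thus at most the optimal cost under inflated standard deviations.

## 5. Applications and Limits

### 5.1. Project Networks, Assignment and Flows.

Theorem 3.6 applies to longest paths in acyclic networks, assignment, bipartite matching, unit-capacity flows, closure problems and interval-constrained selection. For minimization problems, apply it to $-\tilde c$.

Marginal moments admit no comparable guarantee. Take two parallel paths, each with $n/2$ uncorrelated arcs of mean zero and variance one. Proposition 3.1 gives $Z_P=\sqrt n/2$. If the correlations are left unspecified, the tight bound is $n/2$.

### 5.2. Instances With Polynomial Gap.

**Theorem 5.1.** *There are two infinite families of instances with $\mu=0$ and unrestricted support, with the following properties.*

*(a) Assumptions (A1)–(A3) hold with $\kappa=\Theta(n^{2/3})$, the feasible solutions are the paths of a series-parallel network, and $Z_D/Z_P\gtrsim n^{1/6}/\sqrt{\log n}$.*

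*(b) Assumption (A2) holds, $\mathcal P$ has only 0-1 vertices, $\Gamma$ is diagonal, and $Z_D/Z_P\gtrsim n^{1/100}$.*

The solution of (D) used in (a) follows the pairwise independence construction of [1].

*Proof.* **Step 1: Constructing the menus.**

Let $q$ be a power of two. Consider the $q^2$ points and the $q^2$ nonvertical lines of $\mathbb F_q^2$. For each line $t$, take a Hadamard matrix whose columns are indexed by the $q$ points of $t$, and multiply its columns by independent random signs. Let $\mathcal U_t\subset\{0,\pm1\}^{q^2}$ consist of its rows and their negatives, extended by zeros.

For a fixed choice of signed rows $a_t\in\mathcal U_t$, the coordinates of $\sum_ta_t$ are independent sums of $q$ independent signs. Each such sum $\tilde s$ satisfies $\mathbf E\exp(\tilde s^2/(4q))\le\sqrt2$. A union bound over the $(2q)^{q^2}$ choices shows that the signs can be fixed so that

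$$\Big\|\sum_ta_t\Big\|^2\lesssim q^3\log q\qquad\text{for every choice}.\tag{5.1}$$

**Step 2: Proving (a).**

Use $n=2q^3$ variables $x_{t,a}$, with $\sum_{a\in\mathcal U_t}x_{t,a}=1$ for each $t$. Let $M$ be the matrix whose column $(t,a)$ is $a$. Then $MM^T=2q^2I$.

Set $p_{t,a}=1/(2q)$. Let $X$ be diagonal within each line, with diagonal $p$. Between different lines, put

$$X_{(t,a),(t',a')}=(1+a^Ta')/(4q^2).$$

Two lines share at most one point, so $X\ge0$. For the block $M_t$ of one line, $M_t^TM_t/(2q)$ is a projector that annihilates the all-ones vector. It follows that the equations of (D) hold and that $C\succeq M^TM/(4q^2)$. In particular,

$$MCM^T\succeq q^2I.\tag{5.2}$$

Take $\Gamma=I+M^TM$, so that (A3) holds with $\kappa=1+2q^2$. By (5.2), $Z_D\ge q^3$. By (F1), (F4) and (5.1),

$$Z_P\le\max_\nu\big(F(C^\nu)+F(MC^\nu M^T)\big)\lesssim q^{5/2}\sqrt{\log q}.$$

**Step 3: Proving (b).**

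Identify the lines with $\mathbb F_2^h$, where $2^h=q^2$. For a seed $w\in(\mathbb F_2^6\setminus\{0\})^h$ and a position $i\in(\mathbb F_2^6)^h$, put $t_w(i)=(w_1\cdot i_1,\dots,w_h\cdot i_h)$.

A solution selects one seed $w$ and one vector $a_t$ for each line. At position $i$ it displays

$$y_i=(-1)^{|t|}a_t,\qquad t=t_w(i),$$

where $|t|$ is the Hamming weight. The selection is modeled by $\sum_wx_w=1$ and $\sum_ax_{w,t,a}=x_w$. Add binary variables $y^\pm_{ij}$ that indicate $y_{ij}=\pm1$. Each is defined by an equation as a sum of variables $x_{w,t,a}$. The polytope is a linear image of the convex hull of products of simplices, one for each seed, and all its vertices are 0-1. We have $n\lesssim2^{7.5h}$. Give the coefficients of $y^\pm$ variance one, and all other coefficients variance zero.

Up to an orthogonal map and a common scaling, we may replace $(y^+,y^-)$ by the vector $8^{-h}(y^++y^-)$ together with the Fourier coefficients

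$$\hat y(\chi)=64^{-h}\sum_i(-1)^{\chi\cdot i}y_i\in\mathbb R^{q^2}.$$

Consider a distribution on feasible solutions. The first vector depends only on the seed and has norm $\sqrt q$. By (F4), it contributes at most $\sqrt{63^hq}$ to $F$.

Next, $\hat y(\chi)$ vanishes unless $\chi_l\in\{0,w_l\}$ for all $l$. In that case it equals $q^{-2}\sum_t\pm a_t$. The menus are symmetric, so (5.1) bounds its norm by $O(\sqrt{\log q/q})$. For each $J\subseteq\{1,\dots,h\}$, the characters with support $J$ account for $63^{|J|}q^2$ coordinates, and at most one of them has a nonzero coefficient. By (F2) and (F4), the total is

$$F\lesssim(1+\sqrt{63})^h\sqrt{q\log q}.$$

For (D), average the solution of Step 2 over the seeds and extend it linearly to $y^\pm$. This solution is feasible, because for each seed $y^\pm_{ij}$ is a sum of mutually exclusive variables of one line. For every seed $w$ we have the linear identity $\hat y(w)=q^{-2}M(x_{w,t,a})_{t,a}$. By (5.2), the part of $C$ belonging to these coefficients is block diagonal, with blocks dominating $63^{-h}q^{-2}I$. Thus $F\ge63^{h/2}q$, and

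$$\frac{Z_D}{Z_P}\gtrsim\frac1{\sqrt h}\left(\frac{2^{1/4}}{1+63^{-1/2}}\right)^h\gtrsim1.055^h\gtrsim n^{1/100}.\qquad\square$$

## 6. Conclusion

For totally unimodular programs with unrestricted support and well-conditioned correlation, the first semidefinite relaxation of the cross moment model is accurate up to polylogarithmic factors. The large gaps contemplated in [14] do occur when the conditioning is unrestricted, or when only integrality is assumed.

The exponent in Theorem 3.6 is too large to give useful numerical estimates at ordinary problem sizes. We do not know whether a constant factor is possible. The dependence of the inflation factor on $\kappa$ is also not settled. Finally, the extremal distributions used here can take negative values, so the corresponding question for nonnegative support remains open.

## APPENDIX I. LOCALIZATION IN REGULAR SUBSPACES

**Known results.**

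We use three results.

1. *Localization* [21, Theorem 1.5]. For a graph on $N$ vertices with arbitrary positive edge weights, the projector onto the weighted cut space satisfies $\||\Pi|\|\lesssim\log^2(2N)$.

2. *Uniqueness* [18, Chapter 6]. Two real subspaces that represent the same binary matroid differ by a nonsingular scaling of coordinates.

3. *Decomposition* ([22], in the tree form of [6]; see also [7]). Every regular matroid is a sum of pieces indexed by the nodes of a tree. Each piece is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel ones. Adjacent pieces share a set $T$ that is empty, a single non-loop element, or a three-element circuit of both. Other pieces are disjoint. The sum glues the binary representations along the shared sets and then deletes those sets.

The first two results bound $\||\Pi|\|$ by $O(\log^2(2|E|))$ for every subspace of $\mathbb R^E$ with a graphic matroid. Passing to $I-\Pi$ covers cographic matroids. The remaining pieces have rank at most five, so $\||\Pi|\|\le\|\Pi\|_F\le\sqrt5$.

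In the proof below, each branch of the tree is replaced by weights on its shared set. A similar replacement is used for the Ising model in [8].

**Proof of Proposition 2.1.**

**Step 1: Gluing over the reals.**

Write $\langle J\rangle$ for the span of the coordinate functionals in $J$. In a real representation of a binary matroid, with $T$ as above,

$$\langle J\rangle\cap\langle T\rangle\ \text{ is spanned by elements of }T.\tag{I.1}$$

Indeed, the matroid determines both the dimension of this intersection and the elements of $T$ that it contains. Over $\mathbb F_2$, every nonzero vector of $\langle T\rangle$ is an element of $T$.

Represent each piece by a real subspace, scaled so that the coordinates on every shared triangle sum to zero. Glue adjacent pieces by requiring agreement on $T$. For sets $J_1$ and $J_2$ on the two sides, the rank of their union is

$$\dim\langle J_1\rangle+\dim\langle J_2\rangle-\dim\big(\langle J_1\rangle\cap\langle J_2\rangle\cap\langle T\rangle\big).$$

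By (I.1), this number is the same over $\mathbb R$ and $\mathbb F_2$. Real gluing therefore represents the matroid sum. By uniqueness, we can scale the unshared coordinates so that the glued space is the given subspace $W$.

**Step 2: Replacing branches by weights.**

Fix a node, with subspace $W_0$ and unshared elements $E_0$. For each branch $i$ at this node, let $E_i$ be its elements in $E$. Let $T_i$ be the set it shares with the node, and let $W_i\subseteq\mathbb R^{E_i\cup T_i}$ be its glued space. Put

$$N_i=\{f_{E_i}:f\in W_i,\ f_{T_i}=0\}.$$

For attainable values $y$ on $T_i$, let $h_i(y)$ be the shortest vector $f_{E_i}$ with $f\in W_i$ and $f_{T_i}=y$. The map $h_i$ is linear, and its range is orthogonal to $N_i$. Hence $W$ is the orthogonal sum of the spaces $N_i$ and

$$\{(f_{E_0},h_1(f_{T_1}),h_2(f_{T_2}),\dots):f\in W_0\}.$$

Let the columns of $N$ be an orthonormal basis of $N_i$, and put $d=\dim N_i$. For $f\in W_i$, the Cauchy–Binet formula gives

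$$\|h_i(f_{T_i})\|^2=\sum_{J\subseteq E_i,\ |J|=d+1}\det[\,N_{J,\cdot}\ \ f_J\,]^2 .$$

Each determinant is a linear functional of $f$ that lies in $\langle J\rangle\cap\langle T_i\rangle$. If it is nonzero, then $N_{J,\cdot}$ has rank $d$, so this intersection has dimension one. By (I.1), the determinant is a multiple of a coordinate in $T_i$. Consequently there are weights $\omega_t\ge0$ with

$$\|h_i(y)\|^2=\sum_{t\in T_i}\omega_t^2y_t^2 .$$

We can thus write $h_i(y)=U_i(\omega_ty_t)_{t\in T_i}$, where $U_i$ is a partial isometry of rank at most two. In particular, $\||U_i|\|\le\|U_i\|_F\le\sqrt2$.

Let $\Pi_0$ be the projector onto $W_0$ after each shared coordinate $t$ is multiplied by $\omega_t$. With $U=I_{E_0}\oplus\bigoplus_iU_i$,

$$\Pi=\sum_i\Pi_{N_i}+U\Pi_0U^T .$$

Branches with $E_i=\emptyset$ have zero weights, so $\Pi_0$ has at most $3|E|$ nonzero rows. The bounds for single pieces now give $\||U\Pi_0U^T|\|\lesssim\log^2(2|E|)$. Hence the matrix obtained from $|\Pi|$ by setting every block $E_i\times E_i$ with $i\ge1$ to zero has norm $O(\log^2(2|E|))$. This holds at every node of the tree.

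**Step 3: Recursing.**

For any $E'\subseteq E$, choose a node at which every branch contains at most half of $E'$. By Step 2,

$$\big\||\Pi|_{E'}\big\|\le O(\log^2(2|E|))+\max_{i\ge1}\big\||\Pi|_{E'\cap E_i}\big\| .$$

Starting from $E'=E$, the recursion has depth at most $1+\log_2|E|$. This proves the proposition. $\square$
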